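# Minimax Proximal Causal Inference with Some Invalid Proxies: The Price of Not Knowing Which

Claude

*Autonomous unpublished manuscript*

## Abstract

In the linear proximal model, a causal effect is identified when most candidate treatment proxies and most candidate outcome proxies are valid. We ask how much precision must be lost, in the worst case, because the analyst does not know which ones they are. For Gaussian proxies that are conditionally independent given the confounder, we prove that the loss vanishes as the number of proxies grows if and only if, for each type, the valid proxies outnumber the invalid ones by more than any multiple of the square root of their total number. Under this margin condition we construct an estimator whose Wald interval has the oracle length and is valid uniformly over violations of every size. Neither consistent selection nor median aggregation has this property. When fixed fractions of the proxies may be invalid, we find the excess minimax risk with its exact constant, which for equally strong proxies is given by the arcsine of the odds of invalidity. We also determine the limiting minimax risk when proxies are direct causes of the treatment and the outcome, where part of the oracle's efficiency is unattainable.

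## 1 Introduction

Proximal causal inference (PCI) corrects for a hidden confounder by means of treatment-inducing confounding proxies (TCPs) and outcome-inducing confounding proxies (OCPs) (Miao et al., 2018; Tchetgen Tchetgen et al., 2024). A TCP that affects the outcome is invalid, and so is an OCP that responds to the treatment.

For concreteness, let $D$ be the treatment, $Y$ the outcome and $U$ a scalar hidden confounder. Let $Z\in\mathbb R^{p_z}$ and $W\in\mathbb R^{p_w}$ be the candidate TCPs and OCPs, and suppose that

$$
\begin{aligned}
\mathbb E(Y\mid D,Z,U)&=\beta D+\alpha^\top Z+b_0U,\\
\mathbb E(W_k\mid D,Z,U)&=\xi_kD+b_kU,\qquad k=1,\dots,p_w .
\end{aligned}\tag{1}
$$

The vectors $\alpha$ and $\xi$ record the violations. The analyst knows only that $\|\alpha\|_0\le s_z<p_z/2$ and $\|\xi\|_0\le s_w<p_w/2$.

Rakshit, Shi and Tchetgen Tchetgen (2025) showed that these two majority rules identify $\beta$. Given one valid OCP, their adaptive LASSO estimator has the same limit law as an oracle that knows the valid TCPs. With several candidate OCPs, they take the median of the resulting estimates. These guarantees treat the violations as fixed, so that a large sample reveals them. We ask what knowledge of the valid set is worth when violations may be too small to detect.

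Experience with instrumental variables suggests that it is worth a great deal. An oracle gains precision from every valid instrument, and undetectable violations destroy most of that gain. Proxies behave differently. With $p_z$ comparable TCPs, each has a partial coefficient of order $1/p_z$ in the regression of $U$ on $(D,Z)$. Each therefore estimates $b_0$ with a large error, of order $p_z/\sqrt n$. But this error enters $\beta$ multiplied by the coefficient of $D$ in the same regression, which is also of order $1/p_z$.

So a single valid proxy already estimates $\beta$ to the oracle's order of precision. To match the oracle, it is enough to combine the proxies with an error that is small compared with the noise in one of them. The median does not achieve this, but we show that another rule does.

## 2 Main Contributions and Related Works

Besides Rakshit et al. (2025), uncertain proxies have been studied by Kummerfeld et al. (2024), who search for valid disconnected proxies, and by Jung (2026), who uses a plurality rule over proxy splits. Yu et al. (2025) give a semiparametric theory without selection, assuming valid OCPs and a strengthened completeness condition.

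For invalid instruments, the selection methods of Kang et al. (2016) and Windmeijer et al. (2019) have been complemented by intervals that tolerate selection errors (Guo, 2023; Mei et al., 2026). Such intervals gain uniform coverage at the cost of extra width. The selection-free intervals of Burman et al. (2026) are valid pointwise. That a pointwise oracle property can conceal unbounded risk is well known (Leeb and Pötscher, 2008).

The closest mathematical work is Kotekal and Gao (2024). They consider $p$ independent normal variables of equal variance, of which $s$ have shifted means. They find the minimax rate for the common mean up to constants, and show that consistent estimation is possible exactly when $(p-2s)/\sqrt p\to\infty$. Our margin condition comes from theirs. From them, and from Cai and Jin (2010), we also take the use of Fourier deconvolution for upper bounds and of matching characteristic functions for lower bounds. Our contributions are the following.

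1. **A uniform oracle property.** We give an estimator that is asymptotically normal uniformly over the violations on both sides, allowing dependent proxies of unequal strength (Theorem 1). For disconnected proxies its variance is the oracle's, and the margin condition is necessary (Theorem 2(a)). By contrast, the rate of Kotekal and Gao, applied to the ratio estimates of $p$ equally strong independent instruments with a fixed fraction invalid, exceeds the oracle risk by a factor of order $p/\log p$.

2. **The exact excess risk.** We determine the second-order minimax risk, including its constant (Theorem 2(b)). For equally strong proxies, the ratio of the minimax risk to the oracle risk is
$$
1+(1+o(1))\left\{\frac{\rho^z\arcsin\frac{s_z}{p_z-s_z}}{\sqrt{\log p_z}}+\frac{\rho^w\arcsin\frac{s_w}{p_w-s_w}}{\sqrt{\log p_w}}\right\}^2,
$$
where $\rho^z$ and $\rho^w$ compare the strength of confounding with the strength of one proxy. To our knowledge, the constant has not appeared even for the location problem.

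3. **Connected proxies.** When TCPs affect $D$ and OCPs affect $Y$, knowing that all are valid reduces the variance by a factor $(1-R_z^2)(1-R_w^2)$, for two multiple correlations $R_z,R_w$. Without that knowledge, the best limiting factor is exactly $1-R_z^2R_w^2$ (Theorem 3).

## 3 Notation

We observe $n$ i.i.d. copies of the centered vectors $X=(D,Z)$ and $V=(Y,W)$, in which $D$ and $Y$ have index $0$. Subscripts $Z$ and $W$ select the remaining coordinates. We write $e_j$ for a coordinate vector, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\Phi$ for the standard normal distribution function.

A statement without the label $z$ or $w$ applies to each of the two sides. **We first let $n\to\infty$ with the proxies fixed, and then let their number grow.** In the second limit $p_z\to\infty$, and either $p_w\to\infty$ or there is a single valid OCP ($p_w=1$, $s_w=0$). In the latter case the conditions and excess-risk terms for the OCP side are dropped. Constants $C$ do not depend on the number of proxies, and $o_P(1)$ refers to $n\to\infty$.

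## 4 The Oracle Benchmark

### 4.1 Worst-Case Risk

Let $K=\{\mathbb E(XX^\top)\}^{-1}$ and $a=K\,\mathbb E(XU)$. By (1), the coefficient matrix in the regression of $V$ on $X$ is

$$
M=ab^\top+\begin{pmatrix}\beta&\xi^\top\\ \alpha&0\end{pmatrix}.\tag{2}
$$

We assume that all entries of $a$ and $b$ are nonzero, that fourth moments are finite, and that $\varepsilon=V-M^\top X$ satisfies $\mathbb E(\varepsilon\varepsilon^\top\mid X)=\Omega\succ0$. The least squares estimator then satisfies $G_n=\sqrt n(\widehat M-M)\to_dG$, where $G$ is centered normal with

$$
\operatorname{Cov}(c^\top Gd,\ \tilde c^\top G\tilde d)=(c^\top K\tilde c)(d^\top\Omega\tilde d).\tag{3}
$$

A *design* consists of $(a,b)$ and the law of $(X,\varepsilon)$. It is *Gaussian* if this law is normal. Let $\Theta_{n,L}$ contain the laws obtained from (2) by keeping the law of $(X,\varepsilon)$, moving $(a,b)$ by at most $L/\sqrt n$, and choosing $\beta,\alpha,\xi$ arbitrarily subject to the sparsity bounds. In a Gaussian design all these laws arise from (1): write $\varepsilon=bU_0+\varepsilon'$ with independent normal terms and small $\operatorname{Var}(U_0)$, and set $U=a^\top X+U_0$.

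Define pooling weights by $u_0=w_0=0$ and

$$
u_Z=\frac{K_{ZZ}^{-1}a_Z}{a_Z^\top K_{ZZ}^{-1}a_Z},\qquad w_W=\frac{\Omega_{WW}^{-1}b_W}{b_W^\top\Omega_{WW}^{-1}b_W}.
$$

Put $\bar u=e_0-a_0u$, $\bar w=e_0-b_0w$ and $\sigma^2=(\bar u^\top K\bar u)(\bar w^\top\Omega\bar w)$, and let

$$
N=\frac{\bar u^\top G\bar w}{\sigma},\qquad
\zeta^z_j=\frac{a_0(e_j/a_j-u)^\top G\bar w}{\sigma},\qquad
\zeta^w_k=\frac{b_0\,\bar u^\top G(e_k/b_k-w)}{\sigma}.
$$

Without violations, $\sigma N$ is the limiting error obtained by pooling all proxies. If $Z_j$ alone serves as TCP and the other candidates serve as covariates, the error is $\sigma(N-\zeta_j^z)$. Let $\rho_j$ be the standard deviation of $\zeta_j$.

**Assumption 1.** $C^{-1}\le\rho_j\le C$ for all $j$, and $\|\operatorname{Cov}(\zeta)\|\le C$.

**Definition 1.** The worst-case risk of an estimator sequence and the minimax risk are

$$
\mathcal R(\widehat\beta)=\lim_{L\to\infty}\limsup_{n\to\infty}\sup_{\Theta_{n,L}}\mathbb E\min\left\{\frac{n(\widehat\beta-\beta)^2}{\sigma^2},L\right\},\qquad \mathcal R^*=\inf_{\widehat\beta}\mathcal R(\widehat\beta).
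$$

### 4.2 Disconnected Proxies

The next definition follows the disconnected proxy assumption in the data analysis of Rakshit et al. (2025).

**Definition 2.** A design is *disconnected* if, when $\beta,\alpha,\xi$ vanish and in suitable units,

$$
X_j=l^z_jU+g_j^z,\qquad V_k=l^w_kU+g^w_k,
$$

where $U$ and all the $g$'s are independent standard normal, and $C^{-1}\le|l_j|\le C$ for all $j\ge0$.

This describes the center of $\Theta_{n,L}$. It is not an additional restriction that the analyst may exploit.

In such a design $K-I$ is a multiple of $aa^\top$, and $\Omega-I$ is a multiple of $bb^\top$. Hence $u_Z\propto a_Z$ and $w_W\propto b_W$, and the two inner products in (3) are Euclidean on $a^\perp$ and $b^\perp$. It follows that $N,\zeta^z,\zeta^w$ are independent and that

$$
\zeta=_d\Big(\tau_jg_j-\sum_i\pi_i\tau_ig_i\Big)_{j\le p},\qquad
\tau_j=\frac{|l_0/l_j|}{(1+l_0^2/\sum_{i\ge1}l_i^2)^{1/2}}.\tag{4}
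$$

Here and below $\pi^z_j=u_ja_j$ and $\pi_k^w=w_kb_k$, so that $\sum_j\pi_j=1$. Thus Assumption 1 holds, with $\rho_j=|l_0/l_j|\{1+O(1/p)\}$.

An oracle that pools only the valid proxies has variance

$$
\Big(1+\frac{(l_0^z)^2}{\sum_{j\text{ valid}}(l_j^z)^2}\Big)\Big(1+\frac{(l_0^w)^2}{\sum_{k\text{ valid}}(l_k^w)^2}\Big).
$$

This differs from $\sigma^2$ by a factor $1+O(1/p)$ for each uncertain side. So $\mathcal R^*-1$ measures the price of not knowing the valid set. When both sides grow, $\sigma^2$ tends to the variance of least squares with $U$ observed.

### 4.3 Selection and Medians

Scale $U$ so that $b_1=1$. Estimate $a_j$ by $\widehat M_{j1}$ and $b_k$ by $\widehat M_{1k}/\widehat M_{11}$ for $j,k\ge1$, and let $\widehat u,\widehat w$ be the plug-in weights. Each valid TCP gives a ratio estimate of $b_0$, and each valid OCP gives one of $a_0$:

$$
x^z_j=\frac{\widehat M_{j0}}{(\widehat M\widehat w)_j},\qquad x^w_k=\frac{\widehat M_{0k}}{(\widehat u^\top\widehat M)_k}.
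$$

Summaries $\widehat x^z,\widehat x^w$ of the two lists yield

$$
\widehat\beta=\widehat M_{00}-(\widehat u^\top\widehat M\widehat w)\,\widehat x^z\,\widehat x^w.\tag{5}
$$

**Proposition 1.**

*(a) Consider a Gaussian design with one valid OCP and $s_z\ge1$. Suppose that, when $\alpha=0$, an estimator equals proximal two-stage least squares (P2SLS) with all TCPs with probability tending to one. Then its worst-case risk is infinite.*

*(b) Consider disconnected designs with $|l_0/l_j|=\rho$ for all $j\ge1$ and $s/p\to q\in(0,1/2)$. With medians as summaries, (5) satisfies*

$$
\liminf\mathcal R(\widehat\beta)\ge1+\Big\{\rho^z\Phi^{-1}\Big(\frac1{2-2q_z}\Big)+\rho^w\Phi^{-1}\Big(\frac1{2-2q_w}\Big)\Big\}^2>1 .
$$

Part (a) is the phenomenon of Leeb and Pötscher (2008). It applies to the post-adaptive LASSO estimator, by selection consistency.

## 5 Invalid TCPs and OCPs

### 5.1 Estimation of the Causal Effect

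The median lets each ratio vote on a proposed value through the sign of their difference. Near the truth, a valid proxy then casts a noisy vote, while an invalid proxy can cast a certain one. We use an oscillating vote instead, whose mean is at or near its maximum at a short distance from the proposed value. Candidates are then compared in pairs, as in the test-based estimators of Le Cam and Birgé (see Birgé, 2006).

Fix a side. Let $T\ge1$ solve $T^5e^{T^2/2}=\max\{(p-2s)/\sqrt p,\sqrt e\}$, and put $\Delta=(p-2s)/(4T)$. Define

$$
f(y)=T\int_{1-1/T}^1\sin(vy)\,dv,\qquad F(x;t,\tau)=T\int_{1-1/T}^1e^{v^2t^2\tau^2/2}\sin(vtx)\,dv .
$$

For standard normal $g$, we have $\mathbb EF(y+\tau g;t,\tau)=f(ty)$.

The function $f(y)$ is the product of $\sin\{(1-\frac1{2T})y\}$ and $\sin(\frac y{2T})/\frac y{2T}$. So the maximum $f_*$ of $|f|$ is attained no later than the first peak of the first factor, at a point $y_*\le\pi$, and $f_*\ge2/\pi$. By concavity on $[0,\pi]$, $f$ is strictly increasing on $[0,y_*]$. As $T\to\infty$, $f$ converges to the sine uniformly on $[0,\pi]$, and $y_*\to\pi/2$.

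Given values $x_j$, standard errors $\tau_j$ and weights $\omega_j\in[0,1]$, set $t_j(h)=\min(T/\tau_j,\,y_*/h)$ and

$$
S(\vartheta,h)=\sum_{j=1}^p\frac{\omega_jF(x_j-\vartheta;t_j(h),\tau_j)}{f_*+f(ht_j(h))}.
$$

A positive value of $S(\vartheta,h)$ favors $\vartheta+h$ over $\vartheta-h$. Define the resolution $h_0$ by

$$
\sum_{j=1}^p\frac{f(h_0t_j(h_0))}{f_*+f(h_0t_j(h_0))}=s+\Delta.\tag{6}
$$

The left side increases strictly from $0$ until it reaches $p/2>s+\Delta$. Thus $h_0$ is unique, and $h_0\le\pi\max_j\tau_j/T$. Finally, let

$$
\Gamma(\vartheta,h)=\inf_{h'\ge h}\min\{S(\vartheta-h',h'),\,-S(\vartheta+h',h')\},\qquad \mathcal A(\lambda,h)=\{\vartheta:\Gamma(\vartheta,h)>\lambda\}.
$$

The set $\mathcal A(\lambda,h)$ contains the values that beat, by more than $\lambda$, every rival at distance at least $2h$. Two values cannot beat each other, so for $\lambda\ge0$ its diameter is at most $2h$.

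**Estimation algorithm.**

- **Step 1.** Compute the ratios $x_j$ and their lower median $x_{\rm med}$ on each side. Set $\omega_j=(1-n^{1/4}|x_j-x_{\rm med}|)_+$.
- **Step 2.** Take $\tau_j^z$ and $\tau_k^w$ to be the plug-in estimates of $\sigma\rho^z_j/(|a_0|\sqrt n)$ and $\sigma\rho_k^w/(|b_0|\sqrt n)$, using the medians for $a_0$ and $b_0$.
- **Step 3.** For $\lambda\in[0,\Delta/4]$, find the least $i\ge0$ for which $\mathcal A(\lambda,2^ih_0)$ is nonempty, and take the midpoint of its infimum and supremum. If there is no such $i$, take $x_{\rm med}$. Let $\widehat x$ be the average over $\lambda$. With a single valid OCP, set $\widehat x^w=x_1^w$.
- **Step 4.** Substitute in (5) to obtain $\widehat\beta_{\rm vote}$.

### 5.2 Theoretical Guarantee

The margin condition is

$$
\frac{p_z-2s_z}{\sqrt{p_z}}\to\infty\quad\text{and}\quad\frac{p_w-2s_w}{\sqrt{p_w}}\to\infty.\tag{7}
$$

**Theorem 1.** *Under Assumption 1 and (7), $\limsup\mathcal R(\widehat\beta_{\rm vote})\le1$. Moreover, with $\widehat\sigma$ the plug-in estimate of $\sigma$,*

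$$
\sup_L\ \limsup_{n\to\infty}\ \sup_{\Theta_{n,L}}\ \sup_{x}\left|P\left\{\frac{\sqrt n(\widehat\beta_{\rm vote}-\beta)}{\widehat\sigma}\le x\right\}-\Phi(x)\right|\longrightarrow0 .
$$

Thus the ordinary Wald interval has uniform coverage in the limit. The data need not be Gaussian, and the nonzero violations need not be bounded above or below. The analyst may use a conservative bound such as $s=\lfloor p/2-\sqrt p\log p\rfloor$.

To state the exact price, let

$$
\psi(x)=\frac{\sin(x\wedge\frac\pi2)}{1+\sin(x\wedge\frac\pi2)},\qquad\text{and define }H\text{ by}\quad\sum_{j=1}^p\psi(H/\rho_j)=s .\tag{8}
$$

If all $\rho_j$ equal $\rho$, then $H=\rho\arcsin\{s/(p-s)\}$.

**Theorem 2.** *Consider a sequence of disconnected designs.*

*(a) $\mathcal R^*\to1$ if and only if (7) holds.*

*(b) If $s/p$ is bounded away from $0$ and $1/2$ on each side, then*

$$
\mathcal R^*=1+(1+o(1))\left(\frac{H_z}{\sqrt{\log p_z}}+\frac{H_w}{\sqrt{\log p_w}}\right)^2,
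$$

*and $\mathcal R(\widehat\beta_{\rm vote})$ has the same expansion.*

A bare majority therefore identifies $\beta$, but a majority of larger order than $\sqrt p$ is needed to match the oracle. The two terms add before squaring because violations on the two sides can push the estimate in the same direction.

## 6 Connected Proxies

A valid TCP may cause $D$, and a valid OCP may cause $Y$. Then $N$ is in general correlated with $\zeta^z$ and $\zeta^w$. Let $R_z$ and $R_w$ be the corresponding multiple correlations, with $R_w=0$ for a single valid OCP. If all proxies are known to be valid, the efficient variance is $\sigma^2(1-R_z^2)(1-R_w^2)$ (Appendix B.4). We consider designs in which this gain is spread over many proxies.

**Assumption 2.** $\max_j|\operatorname{Cov}(N,\zeta_j)|\to0$ and $R\le1-C^{-1}$. Also, $\operatorname{Var}(\gamma^\top\zeta)\ge|\gamma|^2/C$ whenever $\sum_j\gamma_j=0$.

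**Theorem 3.** *For Gaussian designs satisfying Assumptions 1 and 2, with $s/p$ bounded away from $0$ and $1/2$ on each side,*

$$
\mathcal R^*=1-R_z^2R_w^2+o(1).
$$

If only one side is connected, the whole gain is lost, however small the fixed fraction of invalid proxies. If both are connected, a part survives. It comes from the $Z$-by-$W$ block of (2), which neither type of violation affects.

## 7 Conclusion

With many proxies, PCI can have an oracle property that is uniform over violations, and we have determined when this happens and what residual cost remains. The results have three limitations. The limits in $n$ and $p$ are taken in sequence, so we give no joint growth condition. The convergence in $p$ is logarithmic and our tuning is chosen for the proofs, so we make no claim about performance with few proxies. Finally, model (1) excludes direct effects of TCPs on OCPs, which Rakshit et al. (2025) allow for invalid OCPs.

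## Appendix A. Auxiliary Results

The law of $(G_n,\widehat K,\widehat\Omega)$ is the same throughout $\Theta_{n,L}$. By Skorokhod's representation, we may assume that this triple converges almost surely to $(G,K,\Omega)$. All $o_P$ and $O_P$ terms below are uniform over $\Theta_{n,L}$.

### A.1 Expansion of the Estimator

Put $\mu^z_j=\sqrt n\,a_0\alpha_j/(a_j\sigma)$ and $\mu^w_k=\sqrt n\,b_0\xi_k/(b_k\sigma)$.

**Lemma 1.** *There are random centers $x_*^z,x_*^w$ with the following properties. If $|\alpha_j/a_j|\le2n^{-1/4}$, then*

$$
\frac{\sqrt n\,a_0(x_j^z-x^z_*)}{\sigma}=\mu_j^z+\zeta_j^z+o_P(1),\qquad \omega^z_j=(1-n^{1/4}|\alpha_j/a_j|)_++o_P(1).
$$

*Otherwise $\omega_j^z=0$ with probability tending to one. The analogous statements hold for the OCPs. If $\widehat x-x_*=O_P(n^{-1/2})$ on both sides, then (5) satisfies*

$$
\frac{\sqrt n(\widehat\beta-\beta)}\sigma=N-\frac{\sqrt n\,a_0(\widehat x^z-x_*^z)}\sigma-\frac{\sqrt n\,b_0(\widehat x^w-x_*^w)}\sigma+o_P(1).\tag{9}
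$$

*Proof.* Both $a^\top\widehat u$ and $b^\top\widehat w$ equal $1+O_P(n^{-1/2})$. Let $x_\circ^z=b_0/(b^\top\widehat w)$ and $x_\circ^w=a_0/(a^\top\widehat u)$. By (2),

$$
x^z_j-x^z_\circ=\frac{\alpha_j+n^{-1/2}e_j^\top G_n(e_0-x^z_\circ\widehat w)}{a_j+O_P(n^{-1/2})}.
$$

Set $x_*^z=x_\circ^z+n^{-1/2}u^\top G\bar w$ and $x_*^w=x^w_\circ+n^{-1/2}\bar u^\top Gw$. The claim about $x_j^z$ follows. The median lies in the range of the valid ratios, so it is $x_\circ^z+O_P(n^{-1/2})$. This gives the claims about the weights. The OCP side is symmetric.

Next,

$$
(\widehat u^\top\widehat M\widehat w)x_\circ^zx_\circ^w=a_0b_0(1+n^{-1/2}u^\top Gw)+o_P(n^{-1/2}).
$$

Hence

$$
\sqrt n(\widehat\beta-\beta)=G_{00}-a_0b_0u^\top Gw-\sqrt n\,a_0(\widehat x^z-x_\circ^z)-\sqrt n\,b_0(\widehat x^w-x_\circ^w)+o_P(1).
$$

The identity $G_{00}-a_0b_0u^\top Gw-a_0u^\top G\bar w-b_0\bar u^\top Gw=\bar u^\top G\bar w$ gives (9). ∎

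### A.2 Accuracy of the Vote

**Lemma 2.** *Suppose that Assumption 1 holds and $p-2s\ge\sqrt{ep}$. Let $\mu$ be $s$-sparse, and let $\omega\in[0,1]^p$ be deterministic with $\omega_j=1$ whenever $\mu_j=0$. Apply Step 3 to $x=\mu+\zeta$, $\tau=\rho$ and $\omega$. There are functions $B,r$ of $\zeta$ such that*

$$
|\widehat x-B|\le4r,\qquad|B|\le h_0,\qquad\mathbb Er^2\le CT^{-6}.
$$

*If all inputs are perturbed by $o_P(1)$, the new output satisfies $|\widehat x-B|\le4r+o_P(1)$, uniformly in $\mu$ and $\omega$.*

*Proof.* **Means.** Write $\psi_j=f(ht_j)/\{f_*+f(ht_j)\}$. The $j$th term of $S(-h,h)$ has mean $\psi_j$ if $\mu_j=0$. Otherwise its mean is at least $-f_*/\{f_*+f(ht_j)\}=\psi_j-1$. By (6) and symmetry,

$$
\mathbb ES(-h,h)\ge\Delta,\qquad-\mathbb ES(h,h)\ge\Delta\qquad(h\ge h_0).\tag{10}
$$

**Fluctuations.** For $t\tau\le T$,

$$
|\partial_x^iF|\le t^ie^{T^2/2}\ \ (i=0,1,2),\qquad|t\,\partial_tF|\le3Te^{T^2/2},\qquad|\partial_x\partial_tF|\le3Te^{T^2/2}.\tag{11}
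$$

For the last two bounds, differentiate $F=(T/t)\int_{(1-1/T)t}^te^{v^2\tau^2/2}\sin(vx)\,dv$. Averaging over a band of frequencies is what makes these bounds independent of $x$.

Let $\mathcal E_\pm(h)=S(\pm h,h)-\mathbb ES(\pm h,h)$. For almost every $h$ we have $t_j\le\pi/h$, $|t_j'|\le t_j/h$ and $|(ht_j)'|\le t_j$. By (11), the mixed derivative of the $j$th term in $h$ and $\zeta_j$ is at most $CTe^{T^2/2}/h^2$ in absolute value. Thus $\mathcal E_\pm'(h)$ is a centered Lipschitz function of $\zeta$. Gaussian concentration and $\|\operatorname{Cov}(\zeta)\|\le C$ give

$$
\|\mathcal E'_\pm(h)\|_{L^4}\le\frac{C\sqrt p\,Te^{T^2/2}}{h^2}\le\frac{C\Delta}{T^3h^2}.
$$

Also $\mathcal E_\pm(h)\to0$ as $h\to\infty$, by the bound on $\partial_xF$. Integrating from $h$ to infinity gives

$$
\Big\|\sup_{h'\ge h}|\mathcal E_\pm(h')|\Big\|_{L^4}\le \frac{C\Delta}{T^3h}.
$$

Define $r=\sup\{h>0:\max_\pm|\mathcal E_\pm(h)|>\Delta/2\}$, with $\sup\emptyset=0$. Markov's inequality gives $P(r>h)\le C(T^3h)^{-4}$, so $\mathbb Er^2\le CT^{-6}$.

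**The output.** By (10), $\Gamma(0,h)\ge\Delta/2$ for $h\ge\max(h_0,r)$. If $r\le h_0$, each set used in Step 3 contains $0$ and has diameter at most $2h_0$, so $|\widehat x|\le h_0$. If $r>h_0$, Step 3 stops at a scale of at most $2r$. The selected set and $0$ then both lie in $\mathcal A(\lambda,2r)$, so $|\widehat x|\le4r$. Take $B=\widehat x\,\mathbf 1\{r\le h_0\}$.

**Perturbation.** Here $p$ and $T$ are fixed, and tildes mark perturbed quantities. By (11) and $|\partial_\tau F|\le t^2\tau e^{T^2/2}$, the function $F$ is Lipschitz in $(x,\log t,\tau)$ on the relevant range. Hence $\widetilde S-S=o_P(1)$ uniformly over all $\vartheta$ and $h\ge h_0/2$. On this range $S$ is also Lipschitz in $(\vartheta,h)$. None of the constants depends on $\mu$ or $\omega$. Since $\widetilde h_0=h_0+o_P(1)$,

$$
\delta:=\sup_\vartheta|\widetilde\Gamma(\vartheta,\widetilde h_0)-\Gamma(\vartheta,h_0)|=o_P(1).
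$$

On $\{r>h_0\}$, the preceding argument still bounds the output by $4r$, outside an event of vanishing probability.

On $\{r\le h_0,\ \delta<\Delta/4\}$, both versions of Step 3 stop at $i=0$, and

$$
\mathcal A(\lambda+\delta,h_0)\subseteq\widetilde{\mathcal A}(\lambda,\widetilde h_0)\subseteq\mathcal A(\lambda-\delta,h_0).
$$

For $0\le\lambda<\Delta/2$, the endpoints of $\mathcal A(\lambda,h_0)$ are monotone in $\lambda$ and lie in $[-2h_0,2h_0]$. The difference between the two midpoints therefore has integral $O(h_0\delta)$ over $[\delta,\Delta/4]$. Its integral over $[0,\delta]$ is at most $(h_0+\widetilde h_0)\delta$. So the two outputs differ by $o_P(1)$. ∎

### A.3 The Limit Experiment

Let $\mathcal C_z=\{c:c_0=0,\ c^\top a=0\}$ and $\mathcal C_w=\{d:d_0=0,\ d^\top b=0\}$. Let $J$ denote the collection $(c^\top Gd)$ with $c\in\mathcal C_z$ and $d\in\mathcal C_w$.

**Lemma 3.** *In a Gaussian design, $\mathcal R^*$ is at least the minimax mean squared error for estimating $m+\pi^{z\top}\mu^z+\pi^{w\top}\mu^w$ from*

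$$
m+N,\qquad\mu^z-(\pi^{z\top}\mu^z)\mathbf 1+\zeta^z,\qquad\mu^w-(\pi^{w\top}\mu^w)\mathbf 1+\zeta^w,\qquad J,\tag{12}
$$

*over $m\in\mathbb R$, $\|\mu^z\|_0\le s_z$ and $\|\mu^w\|_0\le s_w$.*

*Proof.* Perturb the parameters by $n^{-1/2}(\dot a,\dot b,\dot\beta,\dot\alpha,\dot\xi)$ around the design with $\beta,\alpha,\xi$ zero. The Gaussian regression is locally asymptotically normal, and in the limit experiment one observes $\Xi+G$, where

$$
\Xi=\dot ab^\top+a\dot b^\top+\begin{pmatrix}\dot\beta&\dot\xi^\top\\\dot\alpha&0\end{pmatrix}.
$$

If $\mathcal R(\widehat\beta)<\infty$, then $\sqrt n\widehat\beta$ is tight at the center. By Le Cam's third lemma, it converges in law under every local parameter along one subsequence. The limits are the laws of a randomized statistic of $\Xi+G$ (van der Vaart, 1998, Theorem 7.10). By monotone convergence in $L$, this statistic estimates $\dot\beta$ with mean squared error at most $\sigma^2\mathcal R(\widehat\beta)$ at every admissible local parameter.

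Let $\mathcal T$ be the space of matrices $\dot ab^\top+a\dot b^\top$. For each $(\dot\beta,\dot\alpha,\dot\xi)$, choose $(\dot a,\dot b)$ so that $\Xi$ is orthogonal to $\mathcal T$ in the inverse covariance inner product. In this submodel the observation modulo $\mathcal T$ is sufficient. It is equivalent to the values $c^\top(\Xi+G)d$ with $c\perp a$ and $d\perp b$.

Since $a^\perp=\mathbb R\bar u\oplus\mathcal C_z$ and $b^\perp=\mathbb R\bar w\oplus\mathcal C_w$, these values are equivalent to (12), with

$$
\mu_j^z=\frac{a_0\dot\alpha_j}{a_j\sigma},\qquad\mu_k^w=\frac{b_0\dot\xi_k}{b_k\sigma},\qquad m=\frac{\dot\beta}\sigma-\pi^{z\top}\mu^z-\pi^{w\top}\mu^w.\qquad∎
$$

### A.4 Least Favorable Violations

The function $\Psi(x)=p^{-1}\sum_j\psi(x/\rho_j)$ is concave and $C$-Lipschitz, and it reaches $1/2$ at some $x\le C$. Suppose that $s/p$ is bounded away from $0$ and $1/2$. It follows that

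$$
C^{-1}\le H\le C,\qquad\text{and }\Psi'\ge C^{-1}\text{ on }[0,H+C^{-1}].\tag{13}
$$

**Lemma 4.** *Let $x_j=\theta+\mu_j+\tau_jg_j$ with independent standard normal $g_j$, where $C^{-1}\le\rho_j\le C$ and $\max_j|\tau_j/\rho_j-1|\to0$. There are priors on $s$-sparse $\mu$, one for $\theta=h$ and one for $\theta=-h$, for which the total variation distance between the two laws of $x$ behaves as follows.*

*(i) It tends to zero if $s/p$ is bounded away from $0$ and $1/2$ and $h=(1-\eta)H/\sqrt{\log p}$, for any fixed $\eta\in(0,1)$.*

*(ii) It is eventually at most $1/2$, for some constant $h>0$, if $p-2s=O(\sqrt p)$.*

*Proof.* (i) Let $T_1^2=\log p+3\log\log p$. Consider first one coordinate with unit noise variance. We construct a law $\nu$ for its mean that has mass $1-\psi(hT_1)$ at $h$, and whose characteristic function $\widehat\nu$ is real on $[-T_1,T_1]$.

If $hT_1\ge\pi/2$, take $\nu=(\delta_h+\delta_{-h})/2$. Otherwise we use periodic extension, a classical device for Bernstein-type inequalities (see Boas, 1954). Extend $\sin(ht)$ from $[-T_1,T_1]$ to a function of period $4T_1$ that is symmetric about $T_1$. Its Fourier series is $\sum_{i\ge0}\gamma_i\sin(z_it)$, where

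$$
z_i=\frac{(2i+1)\pi}{2T_1},\qquad\gamma_i=\frac2{T_1}\int_0^{T_1}\sin(ht)\sin(z_it)\,dt=(-1)^i\frac{2h\cos(hT_1)}{T_1(z_i^2-h^2)}.
$$

Evaluation at $T_1$ gives $\sum_i|\gamma_i|=\sin(hT_1)$. Therefore

$$
\nu=\frac{\delta_h+\sum_i|\gamma_i|\,\delta_{(-1)^{i+1}z_i}}{1+\sin(hT_1)}
$$

has the required properties. In both cases $\operatorname{Im}\widehat\nu$ is bounded by $1$ and is $2h$-Lipschitz.

Mix $\nu$ with a standard Cauchy law of weight $1/\log p$, and convolve with $N(0,1)$. Call the resulting density $k_+$, and let $k_-$ be its reflection. Then $k_-(x)\ge\{C(1+x^2)\log p\}^{-1}$. The Fourier transform of $k_+-k_-$ is a bounded constant times $e^{-t^2/2}\operatorname{Im}\widehat\nu(t)$. Plancherel's identity, applied to this transform and its derivative, gives

$$
\chi^2(k_+,k_-)\le C\log p\int(1+x^2)(k_+-k_-)^2dx\le C\log p\int_{|t|>T_1}(1+t^2)e^{-t^2}dt=o(1/p).
$$

Apply this construction independently to each $x_j/\tau_j$, with $h/\tau_j$ in place of $h$. The distance between the product laws tends to zero. By (13), the expected number of nonzero $\mu_j$ is at most

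$$
\sum_j\psi(hT_1/\tau_j)+p/\log p\le s-\eta p/C
$$

for large $p$. By Hoeffding's inequality, conditioning on $\|\mu\|_0\le s$ changes each law by $o(1)$.

(ii) Independently give each coordinate mean $\theta$ with probability $1/2+A/\sqrt p$, and mean $-\theta$ otherwise. For a large constant $A$, Hoeffding's inequality gives $P(\|\mu\|_0>s)\le1/8$. For $h\le1$, the $\chi^2$ divergence per coordinate is at most $CA^2h^2/p$. For a small constant $h$, the product laws are therefore within $1/4$ of each other. Conditioning on sparsity adds at most $1/4$. ∎

## Appendix B. Proofs

### B.1 Proof of Proposition 1

(a) Take $\alpha=xe_j/\sqrt n$. By contiguity, the estimator still equals P2SLS with probability tending to one. The limiting error of P2SLS is $\tilde u^\top G\bar w+x\tilde u_j$, for a fixed vector $\tilde u$ with $\tilde u_0=1$ and $\tilde u^\top a=0$. Since $a_0\ne0$, we have $\tilde u_j\ne0$ for some $j\ge1$. The value of $x$ is arbitrary, so the worst-case risk is infinite.

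(b) On each side choose $s$ fixed violations, with signs such that $\mu_j\to+\infty$. By Lemma 1, the standardized median converges to the order statistic of rank $p/2+O(1)$ among the $p-s$ valid $\zeta_j$. By (4), this statistic tends in probability to $\rho\,\Phi^{-1}\{1/(2-2q)\}$. It is independent of $N$, so (9) and Fatou's lemma give the bound. ∎

### B.2 Proof of Theorem 1

Apart from its fallback, which is used with vanishing probability, Step 3 is equivariant under nonconstant affine maps of the ratios, with the standard errors rescaled accordingly. Apply it to the standardized ratios of Lemma 1.

Coordinates with zero weight do not affect $S$, so we may replace them by $\mu_j+\zeta_j$. All inputs are then within $o_P(1)$ of those in Lemma 2. By (9),

$$
\left|\frac{\sqrt n(\widehat\beta_{\rm vote}-\beta)}\sigma-(N-B_z-B_w)\right|\le4(r_z+r_w)+o_P(1).\tag{14}
$$

With a single valid OCP we have $\zeta_1^w=0$, and we take $B_w=r_w=0$.

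Under (7), $T\to\infty$. Since $|B|\le h_0\le C/T$ and $\mathbb Er^2\le CT^{-6}$, the risk bound follows. The normal approximation also follows, because $\widehat\sigma=\sigma+o_P(1)$. ∎

### B.3 Proof of Theorem 2

**Upper bounds.** Theorem 1 gives $\limsup\mathcal R^*\le1$ under (7). In a disconnected design, $N$ is independent of $(B_z,B_w)$. Hence (14) yields

$$
\mathcal R(\widehat\beta_{\rm vote})^{1/2}\le\{1+(h_0^z+h_0^w)^2\}^{1/2}+C(T_z^{-3}+T_w^{-3}),
$$

where $h_0$ is computed with $\tau=\rho$.

Under the condition of (b), $T^2/\log p\to1$ and $\Delta/p\to0$. Also, $f(x\wedge y_*)/\{f_*+f(x\wedge y_*)\}\to\psi(x)$ uniformly on $[0,\infty)$. So (6) gives $\Psi(Th_0)=s/p+o(1)$, and (13) gives $Th_0=H+o(1)$. This proves the upper bound in (b).

**Lower bounds.** By (3), the four blocks of (12) are independent. Give $m$ a centered normal prior, independent of $(\mu^z,\mu^w)$, and let its variance grow. Posterior variances add. Lemma 3 therefore shows that $\mathcal R^*$ is at least $1$ plus the Bayes risk for $\ell=\pi^{z\top}\mu^z+\pi^{w\top}\mu^w$ based on the two middle blocks. In particular, $\mathcal R^*\ge1$.

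By (4), each middle block has the law of $x-(\pi^\top x)\mathbf 1$, with $x$ as in Lemma 4. Any estimator $\widehat\ell$ based on these blocks gives an estimator $\pi^{z\top}x^z+\pi^{w\top}x^w-\widehat\ell$ of $\theta_z+\theta_w$. Its error is $\ell-\widehat\ell$ plus independent centered noise, whose variance is $O(1/p)$ for each uncertain side.

Choose $(\theta_z,\theta_w)=\pm(h_z,h_w)$ with equal probabilities, and use the priors of Lemma 4. If $\delta$ is the total variation distance between the two joint laws, every estimator of $\theta_z+\theta_w$ has Bayes risk at least $(1-\delta)(h_z+h_w)^2$. Thus

$$
\mathcal R^*\ge1+(1-\delta)(h_z+h_w)^2-O(1/p_z)-O(1/p_w),
$$

with the OCP terms omitted when there is a single valid OCP.

Lemma 4(i), followed by $\eta\downarrow0$, proves the lower bound in (b). If (7) fails, then along a subsequence $p-2s=O(\sqrt p)$ on one side. Use Lemma 4(ii) on that side, and $h=0$, $\mu=0$ on the other. Then $\mathcal R^*$ is bounded away from $1$ along the subsequence, which completes (a). ∎

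### B.4 Proof of Theorem 3

Let $c_*$ be the $K$-orthogonal projection of $\bar u$ on $\mathcal C_z$, and let $d_*$ be the $\Omega$-orthogonal projection of $\bar w$ on $\mathcal C_w$. By (3),

$$
R_z^2=\frac{c_*^\top Kc_*}{\bar u^\top K\bar u},\qquad R_w^2=\frac{d_*^\top\Omega d_*}{\bar w^\top\Omega\bar w},\qquad\mathbb E(N\mid J)=\frac{c_*^\top Gd_*}\sigma .
$$

The residual of $N$ on $(\zeta^z,\zeta^w,J)$ is $(\bar u-c_*)^\top G(\bar w-d_*)/\sigma$. Its variance is $(1-R_z^2)(1-R_w^2)$, which gives the efficient variance stated in Section 6. The residual $N^\circ$ of $N$ on $J$ alone has variance $v^\circ=1-R_z^2R_w^2$.

**Upper bound.** The plug-in estimates $\widehat c_*,\widehat d_*$ vanish in coordinate $0$ and are orthogonal to the estimates of $a_Z,b_W$. Hence $\widehat c_*^\top a$ and $\widehat d_*^\top b$ are $O_P(n^{-1/2})$, and (2) gives

$$
\sqrt n\,\widehat c_*^\top\widehat M\widehat d_*=c_*^\top Gd_*+o_P(1).
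$$

By (14), the estimator $\widehat\beta_{\rm vote}-\widehat c_*^\top\widehat M\widehat d_*$ has risk at most $v^\circ+o(1)$.

**A least favorable path.** On each side put $\kappa=\operatorname{Cov}(N^\circ,\zeta)/v^\circ$. By (3), $\kappa^z=(1-R_w^2)\operatorname{Cov}(N,\zeta^z)/v^\circ$, and symmetrically for $\kappa^w$. Thus $\max_j|\kappa_j|\to0$ and $|\kappa|\le C$. Since $\pi^\top\zeta=0$, also $\pi^\top\kappa=0$.

Ignore sparsity for the moment, and take $m=x$ and $\mu=x\kappa$ in (12). The target is $x$. The mean of the observation is $x/v^\circ$ times its covariance with $N^\circ$, so this experiment is equivalent to observing one $N(x,v^\circ)$ variable. We show that sparse violations can imitate it.

**Two bounds.** First, Assumptions 1 and 2 give

$$
|\pi-\mathbf 1/p|^2\le C\operatorname{Var}(\mathbf 1^\top\zeta/p)\le C/p,
$$

so $|\pi|\le C$.

Second, the information matrix $Q$ for $(\mu^z,\mu^w)$ in (12), at fixed $m$, satisfies $\|Q\|\le C$. To see this, note that $\mu^z$ shifts $c^\top Gd$, for $c\perp a$ and $d\perp b$, by $\sigma\phi_1(c)\phi_2(d)$. The linear forms $\phi_1,\phi_2$ are determined by

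$$
\phi_1(\bar u)=0,\qquad\phi_1(c_\gamma)=\gamma^\top\mu^z,\qquad\phi_2(\bar w)=1,\qquad\phi_2|_{\mathcal C_w}=0.
$$

Here $c_\gamma=\sum_j\gamma_ja_0e_j/a_j$ ranges over $\mathcal C_z$ as $\gamma$ ranges over vectors with zero sum.

By (3), the information in this shift is $\sigma^2$ times the product of the squared dual norms of $\phi_1$ and $\phi_2$. For $\phi_2$ the squared norm is $\{(1-R_w^2)\bar w^\top\Omega\bar w\}^{-1}$. For $\phi_1$, use the fact that for every real $t$,

$$
(c_\gamma+t\bar u)^\top K(c_\gamma+t\bar u)\ge(1-R_z^2)\,c_\gamma^\top Kc_\gamma=(1-R_z^2)(\bar u^\top K\bar u)\operatorname{Var}(\gamma^\top\zeta^z).
$$

By Assumption 2, the information is at most $C|\mu^z|^2$. The OCP side is symmetric, so $\|Q\|\le C$.

**Sparse imitation.** Fix $q>0$ with $2q\le s/p$ on each uncertain side, and restrict $x$ to $[-A,A]$. Set $\mu_j=x\kappa_jI_j/q$, with independent Bernoulli$(q)$ variables $I_j$. The sparsity bounds hold with probability tending to one.

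Stack the differences $\delta=\mu-x\kappa$ from the two sides. The coordinates of $\delta$ are independent and centered, with $|\delta|\le CA$ and $\max_j\operatorname{Var}(\delta_j)\to0$. Since $|\pi|\le C$, the target converges in probability to $x$.

Let $\tilde\delta$ be an independent copy of $\delta$. The $\chi^2$ divergence of this mixture from the law on the least favorable path is $\mathbb E\exp(\delta^\top Q\tilde\delta)-1$. The exponent is bounded and centered, and its variance is

$$
\sum_{i,j}Q_{ij}^2\operatorname{Var}(\delta_i)\operatorname{Var}(\delta_j)\le\|Q\|^2\max_j\operatorname{Var}(\delta_j)\sum_i\operatorname{Var}(\delta_i)\to0 .
$$

Hence the two laws are within $o(1)$ in total variation, uniformly for $|x|\le A$. This remains true after conditioning on sparsity.

Truncating an estimator to $[-A-1,A+1]$ cannot increase its loss when the target lies in that interval, which happens with probability tending to one. Lemma 3 then shows that $\mathcal R^*$ is at least, up to $o(1)$, the Bayes risk for $x$ from $N(x,v^\circ)$ under any prior on $[-A,A]$. Under the uniform prior this risk tends to $v^\circ$ as $A\to\infty$, uniformly over $v^\circ\le1$. Therefore $\mathcal R^*\ge v^\circ-o(1)$. ∎
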